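# A Converse of Danskin's Theorem for Robust Multiobjective Optimization Problems with Concave Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust optimality conditions are often derived for constraints that are concave in a parameter ranging over a finite-dimensional compact convex set. We ask which problems this hypothesis excludes when the constraints are continuously differentiable in the decision variable. We first characterize the worst-case values, scenario sets and gradients that concave constraints can produce, which gives a converse of Danskin's theorem. We deduce that every such differentiable constraint in $n$ variables, with an arbitrary compact metric uncertainty set, has a concave $C^1$ reformulation with $n$ parameters and the same worst-case function. If the gradients are bounded and have a common modulus of continuity, a concave reformulation with $n$ parameters keeps that modulus in the decision variable, up to an absolute factor. Finally, when the subdifferential is continuous and of constant dimension on a closed nonsmooth set, the least number of parameters equals the number of generators of a vector bundle. An example shows that the least number can be arbitrarily large even with at most two worst-case scenarios at each point.

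**Keywords** Robust multiobjective optimization · Concave uncertainty · Danskin's theorem · Lower-$C^1$ function

**Mathematics Subject Classification** 49J52 · 90C17 · 90C29

## 1 Introduction

Robust optimization requires an uncertain constraint to hold for every parameter in a given set; see [1]. Much of the theory assumes that this set is finite-dimensional, compact and convex, and that the constraint is concave in the parameter. Under suitable regularity, each subgradient of the worst-case function then comes from one scenario rather than from a mixture of scenarios.

Lee and Son [2] obtained a multiplier rule of this kind and showed by examples that convexity and concavity are essential to it. Chen, Köbis and Yao [3] took these two requirements, with a uniform Lipschitz condition, as hypotheses for their study of robust multiobjective optimality and duality. Chuong [4] worked without concavity, at the price of convex hulls over scenarios. Ben-Tal, den Hertog and Vial [5] derived robust counterparts of concave constraints and reparametrized several special nonconcave families.

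The hypotheses of [3] concern the way a problem is written, whereas its robust solutions depend on the constraints only through their worst-case functions. This suggests a question: *which problems does concave uncertainty exclude, and how many parameters do the remaining ones need?* If one may introduce nonsmooth constraints, the worst-case function itself is a constraint without parameters. The question has content when differentiability in the decision variable is kept, so that every kink must be produced by the uncertainty.

For $C^2$ data, a local answer follows from Rockafellar [6]: the worst-case function is a convex function minus a quadratic, and conjugacy supplies a concave parameter. This argument fails below $C^2$. Already $\max\{0,x^3\sin(1/x)\}$ is not the sum of a convex and a $C^1$ function near $0$, because the jumps of its derivative are not summable. Spingarn [7], Daniilidis and Malick [8], and Duda and Zajíček [9] characterized suprema of $C^1$, $C^{1,\alpha}$ and uniformly smooth families, without requiring concavity in a finite-dimensional index. Passing to probability measures gives concavity, but generally in infinite dimensions. Komiya [10] proved an inverse of Berge's maximum theorem, in which the maximizer sets of a continuous quasiconcave function are prescribed but derivatives play no role. We know of no earlier finite-dimensional concave reformulation for general $C^1$ data, and of no converse of Danskin's theorem [11] for concave maximization.

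We prove both. One ingredient, smoothing by a semiconvex envelope, is taken from the extension theory of Azagra and Mudarra [12]. We observe that this envelope preserves concavity in a parameter, and we construct concave upper barriers to which it can be applied.

Section 2 fixes the notation. Section 3 proves the converse of Danskin's theorem. Section 4 gives the concave reformulations, and Sect. 5 studies the least number of parameters. Section 6 summarizes the results and their limits.

## 2 Preliminaries

Throughout, $X\subseteq\mathbb R^n$ is nonempty and open, $|\cdot|$ is the Euclidean norm, $\mathbb B^p$ is the closed unit ball of $\mathbb R^p$, and $\partial$ is the Clarke subdifferential.

**Definition 2.1** Let $T$ be a nonempty compact metric space. A *model* on $X\times T$ is a real function $g$ such that $g$ and $\nabla_xg$ are continuous on $X\times T$. Its *worst-case data* are
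$$\varphi(x):=\max_{t\in T}g(x,t),\qquad M(x):=\{t\in T:g(x,t)=\varphi(x)\},\qquad \xi:=\nabla_xg|_{\operatorname{gph}M}.$$
It is a *concave model with $p$ parameters* if $T$ is a compact convex subset of $\mathbb R^p$ and every $g(x,\cdot)$ is concave. A function is *lower-$C^1$* if it is locally the worst-case function $\varphi$ of a model.

Let $f:\mathbb R^n\to\mathbb R^k$ be locally Lipschitz, let $\mathbb R^k$ be ordered by a cone $Q$ as in [3], and let $g_i$ be models on $\mathbb R^n\times T_i$. The uncertain problem is
$$\min\ f(x)\quad\text{s.t.}\quad g_i(x,t_i)\le0,\quad i=1,\dots,m.\tag{UCMOP}$$
Its robust feasible set is $F=\{x:\varphi_i(x)\le0,\ i=1,\dots,m\}$. The sets of weakly and properly robust efficient solutions of [3] depend only on $f$, $Q$ and $F$. Concave models satisfy Assumption A of [3], which asks for concavity in the parameter and a local Lipschitz bound in $x$ that is uniform in the parameter.

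**Lemma 2.1** (Danskin [11]; see [13, Sect. 2.8]) *For any model, $M$ has closed graph in $X\times T$, $\varphi$ is locally Lipschitz, and*
$$\varphi'(x;d)=\max_{t\in M(x)}\langle\xi(x,t),d\rangle,\qquad\partial\varphi(x)=\operatorname{conv}\xi(x,M(x)).$$
*If $M$ is single-valued, then $\varphi$ is $C^1$.*

A *modulus* is a continuous, concave, nondecreasing and unbounded function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A map $H$ *has modulus $\omega$* if $|H(x)-H(y)|\le\omega(|x-y|)$. Every bounded nondecreasing function on $[0,\infty)$ that vanishes continuously at $0$ is dominated by a modulus.

Given $\omega$, put $\rho(t):=t\omega(t)$ and $\kappa(z):=\int_0^{|z|}\omega(s)\,ds$. Monotonicity and concavity give
$$t\omega(s)\le\rho(s)+\rho(t),\qquad\rho(s+t)\le2\rho(s)+2\rho(t),\qquad\rho(|z|)\le2\kappa(z).\tag{1}$$

**Definition 2.2** A function $h:\mathbb R^n\to\mathbb R$ is *$\omega$-semiconvex* if
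$$h(\theta x+(1-\theta)y)\le\theta h(x)+(1-\theta)h(y)+\theta(1-\theta)\rho(|x-y|)$$
for all $x,y\in\mathbb R^n$ and $\theta\in[0,1]$. It is *$\omega$-semiconcave* if $-h$ is $\omega$-semiconvex.

The next facts are standard; see [14, 15]. We indicate the constants.

**Lemma 2.2**

(i) *If $\nabla h$ has modulus $\omega$, then $h$ is $\omega$-semiconvex and $\omega$-semiconcave.*

(ii) *If $h$ is $\omega$-semiconvex and $\omega$-semiconcave, then $h$ is $C^1$, the remainder $R_x(y):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$ satisfies $|R_x(y)|\le\rho(|y-x|)$, and $\nabla h$ has modulus $6\omega$.*

(iii) *$\nabla\kappa$ has modulus $3\omega$.*

**Proof** Part (i) follows by integration along the segment.

For (ii), a semiconvex function has at each $x$ a vector $\zeta$ with $h(y)\ge h(x)+\langle\zeta,y-x\rangle-\rho(|y-x|)$ for all $y$ [14, Sect. 3.3]. Applying this to $h$ and $-h$ gives differentiability and the bound on $R_x$. For $|u|=|x-y|=r$,
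$$\langle\nabla h(y)-\nabla h(x),u\rangle=R_x(y+u)-R_x(y)-R_y(y+u)\le\rho(2r)+2\rho(r)\le6\rho(r).$$

For (iii), let $|z|\ge|z'|>0$ and $r=|z-z'|$. Then
$$|\nabla\kappa(z)-\nabla\kappa(z')|\le\omega(r)+\omega(|z'|)\min\{2,r/|z'|\}\le3\omega(r).$$
The case $z'=0$ is immediate. □

Let $V\subseteq\mathbb R^p$ be nonempty, compact and convex. For $\varphi:X\to\mathbb R$, $M:X\rightrightarrows V$ and $\xi:\operatorname{gph}M\to\mathbb R^n$, **Assumption D** consists of the following conditions.

(D1) $M$ has nonempty convex values, and its graph is closed in $X\times V$.

(D2) $\xi$ is continuous, and $\xi(x,\cdot)$ is affine on $M(x)$ for every $x$.

(D3) Every point of $X$ is the center of a closed ball $K\subset X$ on which, for some modulus $\omega$,
$$\varphi(y)\ge\varphi(x)+\langle\xi(x,v),y-x\rangle-\rho(|y-x|)\qquad(x,y\in K,\ v\in M(x)).\tag{2}$$

**Remark 2.1** Suppose that the gradients $\nabla_xg(\cdot,t)$ of a model have modulus $\omega$ on a convex set $K$. Then (2) holds for its worst-case gradients. By Lemma 2.1, it also holds with any element of $\partial\varphi(x)$ in place of $\xi(x,v)$. Hence (D3) holds whenever $\varphi$ is lower-$C^1$ and $\xi(x,v)\in\partial\varphi(x)$ on $\operatorname{gph}M$.

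## 3 Worst-Case Data of Concave Models

In this section we show that Assumption D describes the worst-case data of concave models exactly. The slopes of the affine maps $\xi(x,\cdot)$ may be unbounded where $M(x)$ is small, so $\xi$ need not extend to a continuous field of affine maps. It can, however, be approximated by such fields.

**Lemma 3.1** *Assume (D1) and (D2). Let $Z\subseteq X$, and let $\varepsilon:Z\to(0,\infty)$ be continuous. There are continuous maps $B:Z\to\mathbb R^{n\times p}$ and $b:Z\to\mathbb R^n$ such that*
$$|B(x)v+b(x)-\xi(x,v)|\le\varepsilon(x)\qquad(x\in Z,\ v\in M(x)).$$

**Proof** For $y\in Z$, extend $\xi(y,\cdot)$ to an affine map $A_y$ on $\mathbb R^p$. For all $x\in Z$ near $y$ we have $|A_y(v)-\xi(x,v)|<\varepsilon(x)$ on $M(x)$. Indeed, a violating sequence $(x_j,v_j)$ with $x_j\to y$ would have a cluster point $(y,v)\in\operatorname{gph}M$ with $|A_y(v)-\xi(y,v)|\ge\varepsilon(y)$. Combine the maps $A_y$ by a partition of unity subordinate to these neighborhoods. □

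The next lemma turns upper barriers into a concave model.

**Lemma 3.2** *Let $K\subseteq\mathbb R^n$, $\emptyset\ne W\subseteq K\times V$, $\varphi:K\to\mathbb R$ and $\xi:W\to\mathbb R^n$, and let $\omega$ be a modulus. Suppose that $L:K\times\mathbb R^n\times V\to\mathbb R$ has the following properties.*

(a) *$L(y,z,\cdot)$ is concave, $\nabla_zL(y,\cdot,v)$ has modulus $\omega$, and $L(y,0,v)\le0$.*

(b) *For $(\bar x,v)\in W$, $y\in K$ and $s=|y-\bar x|$,*
$$\varphi(y)\ge\varphi(\bar x)+\langle\xi(\bar x,v),y-\bar x\rangle-\rho(s),$$
$$L(y,0,v)\ge-\rho(s),\qquad|\nabla_zL(y,0,v)-\xi(\bar x,v)|\le\omega(s).$$

(c) *The function*
$$E(x,v):=\inf_{y\in K}\{\varphi(y)+L(y,x-y,v)+16\kappa(x-y)\}\tag{3}$$
*is finite on $\mathbb R^n\times V$, and $|E(x,v)-E(x,v')|\le\tau(|v-v'|)$ for some modulus $\tau$ independent of $x$.*

*Then there is a concave model $g\le E$ on $\mathbb R^n\times V$ such that $g\le\varphi$ on $K\times V$, and $g=\varphi$ and $\nabla_xg=\xi$ on $W$. Every $\nabla_xg(\cdot,v)$ has modulus $294\,\omega$.*

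**Proof** Put $\sigma:=49\omega$. By (a) and Lemma 2.2, $E$ is an infimum of functions that are concave in $v$ and $\sigma$-semiconcave in $x$, so it has both properties. Taking $y=x$ shows that $E\le\varphi$ on $K\times V$.

Fix $(\bar x,v)\in W$ and write $\zeta=\xi(\bar x,v)$. For $y\in K$ and $x\in\mathbb R^n$, let $s=|y-\bar x|$ and $t=|x-y|$. By (a), (b) and (1),
$$\begin{aligned}
\varphi(y)+L(y,x-y,v)&\ge\varphi(\bar x)+\langle\zeta,x-\bar x\rangle-2\rho(s)-t\omega(s)-\rho(t)\\
&\ge\varphi(\bar x)+\langle\zeta,x-\bar x\rangle-3\rho(s)-2\rho(t)\\
&\ge\varphi(\bar x)+\langle\zeta,x-\bar x\rangle-8\rho(t)-6\rho(|x-\bar x|).
\end{aligned}$$
Consequently,
$$E(x,v)\ge h_{\bar x,v}(x):=\varphi(\bar x)+\langle\zeta,x-\bar x\rangle-12\kappa(x-\bar x),\tag{4}$$
and $h_{\bar x,v}$ is $\sigma$-semiconvex. By (c), subtracting a constant from $h_{\bar x,v}$ gives a minorant of $E(\cdot,v')$ for any $v'\in V$. Therefore
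$$g(x,v):=\sup\{h(x):h\text{ is }\sigma\text{-semiconvex and }h\le E(\cdot,v)\}$$
is finite on $\mathbb R^n\times V$, and $g(\cdot,v)$ is the largest $\sigma$-semiconvex minorant of $E(\cdot,v)$.

Let $\theta\in[0,1]$. The function $\theta g(\cdot,v)+(1-\theta)g(\cdot,v')$ is a $\sigma$-semiconvex minorant of $E(\cdot,\theta v+(1-\theta)v')$. Thus $g$ is concave in $v$. Similarly, for $d\in\mathbb R^n$, the function
$$x\mapsto\theta g(x+(1-\theta)d,v)+(1-\theta)g(x-\theta d,v)-\theta(1-\theta)|d|\sigma(|d|)$$
is $\sigma$-semiconvex, and it lies below $E(\cdot,v)$ by the semiconcavity of $E$. It therefore lies below $g(\cdot,v)$, which means that $g(\cdot,v)$ is $\sigma$-semiconcave. By Lemma 2.2(ii), $\nabla_xg(\cdot,v)$ has modulus $6\sigma=294\,\omega$.

Condition (c) gives $|g(x,v)-g(x,v')|\le\tau(|v-v'|)$. The remainder bound in Lemma 2.2(ii) then yields
$$|\nabla_xg(x,v)-\nabla_xg(x,v')|\le2\tau(|v-v'|)/r+2\sigma(r)\qquad(r>0).$$
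So $g$ and $\nabla_xg$ are jointly continuous. Finally, for $(\bar x,v)\in W$ we have $h_{\bar x,v}\le g(\cdot,v)$ and $g(\bar x,v)\le\varphi(\bar x)=h_{\bar x,v}(\bar x)$. Hence the two functions have the same value and gradient at $\bar x$. □

**Theorem 3.1** (Converse of Danskin's theorem) *A triple $(\varphi,M,\xi)$ is the worst-case data of a concave model on $X\times V$ if and only if it satisfies Assumption D. In this case $\partial\varphi(x)=\xi(x,M(x))$, and the model can be chosen as the restriction of a $C^1$ function on $X\times\mathbb R^p$ that is concave in its second argument.*

**Proof** Let $g$ be a concave model. Conditions (D1) and (D3) follow from concavity, Lemma 2.1 and Remark 2.1, and $\xi$ is continuous. For $v,v'\in M(x)$ and $\theta\in[0,1]$, the function
$$g(\cdot,\theta v+(1-\theta)v')-\theta g(\cdot,v)-(1-\theta)g(\cdot,v')$$
is nonnegative and vanishes at $x$. Its gradient at $x$ is zero, which proves (D2). Thus $\xi(x,M(x))$ is convex and equals $\partial\varphi(x)$.

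Conversely, let Assumption D hold.

*Step 1: a series for $\xi$.* Fix a ball $K$ as in (D3), and let $W:=\operatorname{gph}M\cap(K\times V)$. This set is compact, so $\xi$ is bounded on $W$. By (2), $\varphi$ is bounded on $K$.

Apply Lemma 3.1 with errors $2^{-j}$ and take successive differences. This gives continuous maps $a_j:K\times V\to\mathbb R^n$, affine in $v$, and a constant $c>0$ such that
$$\xi=\sum_{j\ge0}a_j\quad\text{and}\quad|a_j|\le\varepsilon_j/2\quad\text{on }W,\qquad\varepsilon_j:=c\,2^{-j}.$$
By uniform continuity, there are $d_j\in(0,1]$ with
$$|a_j(y,v)|\le\varepsilon_j\quad\text{whenever }(\bar x,v)\in W,\ y\in K,\ |y-\bar x|\le d_j.\tag{5}$$
Writing $a_{j,i}$ for the components of $a_j$, choose $r_j\in(0,1]$ such that
$$r_j\sum_{i=1}^n|a_{j,i}|\le\varepsilon_jd_j\quad\text{on }K\times V.\tag{6}$$

*Step 2: the barriers.* Let $\pi_j$ be the projection of $\mathbb R$ onto $[-\varepsilon_j,\varepsilon_j]$, and put
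$$\psi_j(a,t):=r_j\big[\pi_j(a)\sin(t/r_j)-(|a|-\varepsilon_j)_+\big].$$
As a function of $a$, this is continuous and piecewise affine, with successive slopes $r_j$, $r_j\sin(t/r_j)$ and $-r_j$. It is therefore concave and $r_j$-Lipschitz in $a$. Define
$$L(y,z,v):=\sum_{j\ge0}\sum_{i=1}^n\psi_j\big(a_{j,i}(y,v),z_i\big).$$
By (6), the $j$th term is bounded by $(n+1)\varepsilon_j$. Hence $L$ is bounded, concave in $v$, and uniformly continuous in $v$, uniformly in $(y,z)$. This gives condition (c) of Lemma 3.2.

The differentiated series
$$\frac{\partial L}{\partial z_i}(y,z,v)=\sum_{j\ge0}\pi_j\big(a_{j,i}(y,v)\big)\cos(z_i/r_j)$$
converges uniformly, and
$$|\nabla_zL(y,z,v)-\nabla_zL(y,z',v)|\le\sum_{j\ge0}\varepsilon_j\min\{2\sqrt n,|z-z'|/r_j\}.$$
The right side is bounded and tends to $0$ with $|z-z'|$.

The map $(y,v)\mapsto\nabla_zL(y,0,v)$ is uniformly continuous on $K\times V$. It equals $\xi$ on $W$, where no truncation occurs.

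Clearly $L(y,0,v)\le0$. If $(\bar x,v)\in W$ and $s=|y-\bar x|$, then (5) and (6) give
$$L(y,0,v)\ge-\sum_{j:\,d_j<s}\varepsilon_jd_j\ge-s\sum_{j:\,d_j<s}\varepsilon_j,$$
and the last sum tends to $0$ with $s$.

Together with (D3), these estimates give conditions (a) and (b) of Lemma 3.2 for one sufficiently large modulus. We obtain a concave model $g_K$ with $g_K\le\varphi$ on $K\times V$, and with $g_K=\varphi$ and $\nabla_xg_K=\xi$ on $W$.

*Step 3: gluing.* Take a locally finite smooth partition of unity $(\theta_l)$ on $X$, with each $\theta_l$ supported in a ball $K_l$ from (D3). The concave model $g^0:=\sum_l\theta_l(x)g_{K_l}(x,v)$ satisfies $g^0\le\varphi$. On $\operatorname{gph}M$ we have $g^0=\varphi$ and
$$\nabla_xg^0=\xi+\varphi\sum_l\nabla\theta_l=\xi.$$

*Step 4: removing other maximizers.* Let $(x,v)\in(X\times V)\setminus\operatorname{gph}M$. By separation and (D1), some affine function $\ell$ is positive at $v$ and negative on $M(x')$ for all $x'$ in a neighborhood of $x$. Choose a smooth $\chi\ge0$, compactly supported in that neighborhood, with $\chi(x)>0$. The product $\chi(x')\ell(v')_+$ vanishes on $\operatorname{gph}M$ and is positive near $(x,v)$.

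Countably many of these positivity sets cover the complement of the graph. Sum the corresponding products with positive weights so small that the series and its $x$-gradient converge uniformly. The sum $P\ge0$ is convex in $v$ and has zero set $\operatorname{gph}M$, where necessarily $\nabla_xP=0$. Thus $g:=g^0-P$ has worst-case data $(\varphi,M,\xi)$.

*Step 5: joint smoothness.* For $v\in\mathbb R^p$, put
$$\hat g(x,v):=\max_{w\in V}\{g(x,w)-|v-w|^2\}.$$
The maximand is jointly concave in $(v,w)$, so $\hat g(x,\cdot)$ is concave. The maximizer $w$ is unique. By Lemma 2.1, $\hat g$ is $C^1$, with $\nabla_x\hat g(x,v)=\nabla_xg(x,w)$. Moreover, $\hat g(x,v)\le\varphi(x)$, with equality exactly when $v\in M(x)$, and then $w=v$. So $\hat g$ has the same worst-case data. □

## 4 Concave Reformulations of (UCMOP)

We now apply Sect. 3 to models that have no convexity or concavity properties.

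**Theorem 4.1** (Reformulation with $n$ parameters) *A function $\varphi:X\to\mathbb R$ is lower-$C^1$ if and only if*
$$\varphi(x)=\max_{v\in\mathbb B^n}\hat g(x,v)\qquad(x\in X)$$
*for some $\hat g\in C^1(X\times\mathbb R^n)$ that is concave in $v$. The number $n$ of parameters cannot be reduced in general.*

**Proof** Sufficiency is immediate. If $\varphi$ is lower-$C^1$, choose a continuous $c:X\to(0,\infty)$ with $\partial\varphi(x)\subseteq c(x)\mathbb B^n$. Put $M(x):=\partial\varphi(x)/c(x)$ and $\xi(x,v):=c(x)v$. Assumption D follows from the closed graph of $\partial\varphi$ and Remark 2.1, so Theorem 3.1 applies.

For any concave model with $p$ parameters, $\partial\varphi(x)$ is an affine image of a subset of $\mathbb R^p$. Hence $\varphi(x)=|x-x_0|$ with $x_0\in X$ requires $p\ge n$. □

**Corollary 4.1** *For arbitrary models $g_i$ in (UCMOP), there are $C^1$ constraints $\hat g_i$ with uncertainty sets $\mathbb B^n$ that satisfy Assumption A of [3] and have the same worst-case functions $\varphi_i$. The robust feasible set and the weakly and properly robust efficient solutions are unchanged. For $\bar x\in F$, $\lambda\in\mathbb R^k$ and $\mu\in\mathbb R^m_+$, the system*
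$$0\in\sum_j\lambda_j\partial f_j(\bar x)+\sum_i\mu_i\nabla_x\hat g_i(\bar x,v_i),\qquad\sum_i\mu_i\hat g_i(\bar x,v_i)=0\tag{7}$$
*has a solution $v\in(\mathbb B^n)^m$ if and only if*
$$0\in\sum_j\lambda_j\partial f_j(\bar x)+\sum_i\mu_i\partial\varphi_i(\bar x),\qquad\mu_i\varphi_i(\bar x)=0\quad(i=1,\dots,m).\tag{8}$$

**Proof** Apply Theorem 4.1 to each $\varphi_i$. Since $\hat g_i(\bar x,v_i)\le\varphi_i(\bar x)\le0$, the equality in (7) says that, whenever $\mu_i>0$, we have $\varphi_i(\bar x)=0$ and $v_i$ is a worst-case scenario. By Theorem 3.1, the gradients at these scenarios form exactly $\partial\varphi_i(\bar x)$. □

Thus, for differentiable data, the difference between the one-scenario system (7) used in [3] and the system (8) lies entirely in the description of the problem. The next result shows that concavity does not require a loss of smoothness in $x$.

**Theorem 4.2** (Preservation of the modulus) *Let $g$ be a model on $\mathbb R^n\times T$ with worst-case function $\varphi$. Assume that $|\nabla_xg|\le\ell$ and that every $\nabla_xg(\cdot,t)$ has modulus $\omega$. Then there is a concave model $\hat g$ on $\mathbb R^n\times\ell\mathbb B^n$ with worst-case data*
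$$\varphi,\qquad M(x)=\partial\varphi(x),\qquad\xi(x,v)=v,$$
*such that every $\nabla_x\hat g(\cdot,v)$ has modulus $294\,\omega$. In particular, Hölder exponents of the gradients are preserved.*

**Proof** Use Lemma 3.2 with $K=\mathbb R^n$, $V=\ell\mathbb B^n$, $W=\operatorname{gph}\partial\varphi$ and $L(y,z,v)=\langle v,z\rangle$. Condition (a) is clear, and (b) follows from Remark 2.1.

Since $\varphi$ is $\ell$-Lipschitz, the expression minimized in (3) is at least
$$\varphi(x)-2\ell|x-y|+8\rho(|x-y|),$$
and it equals $\varphi(x)$ at $y=x$. Choose $R$ with $4\omega(R)>\ell$. The infimum may then be restricted to $|x-y|\le R$. So $E$ is finite and $R$-Lipschitz in $v$, which is (c).

It remains to exclude other maximizers. If $\hat g(x,v)=\varphi(x)$, then $E(x,v)=\varphi(x)$, and so
$$\varphi(y)\ge\varphi(x)+\langle v,y-x\rangle-16\kappa(x-y)\qquad(y\in\mathbb R^n).$$
Since $\kappa(z)=o(|z|)$, it follows that $v\in\partial\varphi(x)$. □

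**Remark 4.1** The modulus in (D3) cannot be preserved for every prescribed $M$. The convex function $|x|^{3/2}$ satisfies (2) with any modulus, but its only model with a one-point uncertainty set is the function itself.

We can also decide when the original parameter space suffices.

**Theorem 4.3** (Reformulation in the same parameter space) *Let $g$ be a model on $X\times T$, where $T\subset\mathbb R^p$, with worst-case data $(\varphi,M,\xi)$. The following are equivalent.*

(i) *Some concave model $\hat g$ on $X\times\operatorname{conv}T$ has worst-case function $\varphi$ and satisfies $\hat g=g$ and $\nabla_x\hat g=\nabla_xg$ on $\operatorname{gph}M$.*

(ii) *For each $x$, the map $\xi(x,\cdot)$ is the restriction to $M(x)$ of an affine map.*

**Proof** Condition (D2) for $\hat g$ shows that (i) implies (ii).

Under (ii), put $\hat M(x):=\operatorname{conv}M(x)$. For convex combinations of points $t_j\in M(x)$, define
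$$\hat\xi\Big(x,\sum_{j=0}^p\theta_jt_j\Big):=\sum_{j=0}^p\theta_j\xi(x,t_j).$$
By (ii) and Carathéodory's theorem, $\hat\xi(x,\cdot)$ is well defined and affine on $\hat M(x)$. Along a sequence in $\operatorname{gph}\hat M$ that converges in $X\times\operatorname{conv}T$, every subsequence has a further subsequence on which all $\theta_j$ and $t_j$ converge. Since $M$ has closed graph, $\hat M$ has closed graph and $\hat\xi$ is continuous. Remark 2.1 gives (D3), and Theorem 3.1 gives (i). □

**Remark 4.2** Condition (ii) holds if each $M(x)$ is affinely independent. For example, let $T\subset\mathbb R$, and suppose that each $M(x)$ has at most $s\ge2$ points. Replacing $t$ by $(t,\dots,t^{s-1})$ gives a concave model with $s-1$ parameters, whatever $n$ is.

Taking the concave envelope in $t$ would not prove Theorem 4.3. If $X=(-1,1)$ and $g(x,\cdot)$ takes the values $0$, $x-1$, $-2$ on $T=\{-1,0,1\}$, then $M(x)=\{-1\}$. However, the envelope at $t=0$ is the nonsmooth function $x_+-1$.

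## 5 The Least Number of Uncertain Parameters

For a lower-$C^1$ function $\varphi$ on $X$, let $p(\varphi)$ be the least number of parameters of a concave model with worst-case function $\varphi$. Theorems 3.1 and 4.1 give
$$\max_{x\in X}\dim\partial\varphi(x)\le p(\varphi)\le n.$$
In this section we show that topology can make the first inequality strict.

**Theorem 5.1** (Exact number of parameters) *Let $\varphi$ be lower-$C^1$ on $X$. Assume that $Z:=\{x:\dim\partial\varphi(x)>0\}$ is nonempty and closed in $X$, and that $\partial\varphi|_Z$ is Hausdorff continuous with values of constant dimension $d$. Put*
$$N_x:=\operatorname{span}\big(\partial\varphi(x)-\partial\varphi(x)\big).$$
*Then $p(\varphi)$ is the least number of continuous maps $Z\to\mathbb R^n$ whose values span $N_x$ at every $x\in Z$. In particular, $p(\varphi)=d$ if and only if the vector bundle $(N_x)_{x\in Z}$ is trivial.*

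**Proof** Choose $d+1$ affinely independent points of $\partial\varphi(x)$, where $x\in Z$. For $x'\in Z$ near $x$, the set $\partial\varphi(x')$ contains nearby points, and these span its affine hull. Hence the orthogonal projection $\Pi_x$ onto $N_x$ is continuous on $Z$. It follows that the least width
$$w(x):=\min_{u\in N_x,\,|u|=1}\ \max_{\zeta,\zeta'\in\partial\varphi(x)}\langle u,\zeta-\zeta'\rangle$$
is positive and continuous on $Z$.

Take a concave model with $p$ parameters, and apply Lemma 3.1 with $\varepsilon=w/3$. Suppose that the columns of $\Pi_xB(x)$ do not span $N_x$. Then $B(x)^\top u=0$ for some unit vector $u\in N_x$. Since $\partial\varphi(x)=\xi(x,M(x))$, every $\zeta\in\partial\varphi(x)$ satisfies
$$|\langle u,\zeta-b(x)\rangle|\le w(x)/3.$$
This contradicts the definition of $w(x)$. So these $p$ columns span $N_x$ everywhere on $Z$.

Conversely, let $S:Z\to\mathbb R^{n\times p}$ be continuous, with range $N_x$ at each $x$. Extend $S$ continuously to $X$ by Tietze's theorem. After dividing it by a positive continuous function, we may assume that
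$$M(x):=S(x)^\top\partial\varphi(x)\subseteq\mathbb B^p.$$
The map $S(x)^\top$ is injective on $\partial\varphi(x)$: for $x\in Z$ it is injective on $N_x$, and otherwise $\partial\varphi(x)$ is a point. Let $\xi(x,\cdot):M(x)\to\partial\varphi(x)$ be its affine inverse. Since $\partial\varphi$ is locally bounded and has closed graph, $M$ has closed graph and $\xi$ is continuous. Remark 2.1 and Theorem 3.1 now give $p(\varphi)\le p$. □

**Example 5.1** Let $\varphi$ be the distance to a compact smooth submanifold without boundary, of codimension $d\ge1$, restricted to a small tubular neighborhood. On the submanifold, $\partial\varphi(x)$ is the unit ball of the normal space, and elsewhere $\varphi$ is smooth. Thus $d$ parameters suffice exactly when the normal bundle is trivial.

A similar obstruction occurs for a basic quadratic constraint. It persists even if only the feasible set has to be kept and several constraints are allowed.

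A *description* of $F\subseteq X$ is a list of models $g_1,\dots,g_m$ whose robust feasible set in $X$ is $F$. For $x\in F$, let $G(x)$ be the set of all gradients $\nabla_xg_i(x,v)$ with $g_i(x,v)=0$. We call the description *regular* if $0\notin\operatorname{conv}G(x)$ for every $x\in F$. This is the extended Mangasarian–Fromovitz condition. Some such condition is needed, since every closed set is the zero set of a nonnegative smooth function.

**Theorem 5.2** (Quadratic uncertainty) *Let $q\ge2$. Let $X$ consist of the pairs $x=(A,z)$, where $A$ is a symmetric $q\times q$ matrix whose largest eigenvalue is simple and $z\in\mathbb R^q$. Put*
$$\varphi(A,z):=\max_{|t|=1}\{t^\top At+z^\top t\},\qquad F:=\{x\in X:\varphi(x)\le0\}.$$

(i) *There are at most two worst-case scenarios at each point. In particular, $\dim\partial\varphi\le1$ on $X$.*

(ii) *Every regular description of $F$ by $m$ concave models with $p$ parameters in total satisfies $p+m-1\ge q$.*

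(iii) *$p(\varphi)=q$.*

**Proof** We use the Frobenius inner product on matrices. The largest eigenvalue $\lambda(A)$ is smooth on $X$. Consider the known trust-region reformulation (see [16])
$$\hat g(x,v):=\lambda(A)+v^\top(A-\lambda(A)I)v+z^\top v,\qquad v\in\mathbb B^q.$$
It is concave in $v$ and agrees with the original model on the sphere. It is affine along the leading eigenvector, so its maximum is attained on the sphere and equals $\varphi(x)$. It is strictly concave along every other direction, so its maximizers lie on one line. This proves (i) and $p(\varphi)\le q$.

For (ii), let $e$ be a unit vector and put
$$x_e:=(ee^\top-I,0),\qquad u_e:=(0,e).$$
Then $x_{-e}=x_e$ and $\varphi(x_e)=0$, and the original worst-case gradients at $x_e$ are $(ee^\top,\pm e)$. The original description is regular, because the matrix part of every element of $\partial\varphi(x)$ has trace $1$.

For any regular description, Lemma 2.1 applied to the maximum of all constraints shows that the tangent cone to $F$ at $x$ is
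$$\{d:\langle\zeta,d\rangle\le0\ \text{ for all }\zeta\in G(x)\}.$$
Its polar is the convex cone generated by $G(x)$, which is closed by regularity. This cone is therefore independent of the description. At $x_e$ its extreme rays are spanned by $(ee^\top,\pm e)$. Hence, for the given description, $G(x_e)$ contains vectors $\tau_\pm(ee^\top,\pm e)$ with $\tau_\pm>0$. By compactness and regularity, $\tau_\pm\ge\delta$ for some $\delta>0$ independent of $e$.

Apply Lemma 3.1 to each of the $m$ concave models on $\{x_e:|e|=1\}$, with error $\delta/2$, obtaining $B_i$ and $b_i$. The map
$$e\longmapsto\Big(\big(B_i(x_e)^\top u_e\big)_{i=1}^m,\ \big(\langle b_i(x_e)-b_1(x_e),u_e\rangle\big)_{i=2}^m\Big)\in\mathbb R^{p+m-1}$$
is continuous and odd. If it vanished at $e$, then every $\zeta\in G(x_e)$ would satisfy
$$|\langle\zeta-b_1(x_e),u_e\rangle|\le\delta/2.$$
This is impossible, since $\langle\cdot,u_e\rangle$ takes the values $\tau_+$ and $-\tau_-$ on $G(x_e)$, and these differ by at least $2\delta$. The Borsuk–Ulam theorem now gives $p+m-1\ge q$.

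Finally, any single concave model with worst-case function $\varphi$ is regular, by the trace argument above. Thus (ii) gives $p(\varphi)\ge q$, which proves (iii). □

## 6 Conclusions

Assumption D characterizes the worst-case data of concave models. Consequently, for constraints that are continuously differentiable in the sense of Definition 2.1, the convexity and concavity imposed on the uncertainty in [3] exclude no robust problem. A concave reformulation with $n$ parameters per constraint always exists, and under the hypotheses of Theorem 4.2 it can keep the modulus of the gradients up to an absolute factor. The least number of parameters depends on the topology of the nonsmooth set as well as on the size of the subdifferentials.

These are existence results, and they do not assert computational tractability. We have not shown that the reformulations preserve the type I or type II generalized convexity of [3]. That question, and an explicit formula for $p(\varphi)$ without the hypotheses of Theorem 5.1, are left open.
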